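# Min-Max Peak Age of Information in a Compute-then-Transmit IoT System, to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Internet of Things (IoT) sensors share one processor and one wireless link. We ask how fresh their information can be kept when sampling, scheduling and the amount of processing are all controlled. The processor is non-preemptive, and every processed packet is sent first-come-first-served over an i.i.d. block-fading link. Processing times and packet sizes are bounded, and may be random and sensor-dependent. Under regularity conditions that Rayleigh fading satisfies, we determine the min-max average peak age of information over all stationary ergodic causal policies, up to an additive constant independent of the number of sensors $J$. A backlog-threshold policy attains this value up to a constant. When each sensor has one deterministic processing time and packet size, the value is obtained by a sort and a scalar convex minimization. The formula yields regimes in which the optimum exceeds the bottleneck workload by $O(1)$, by order $\ln J$, by order $\sqrt J$, or by an intermediate power of $J$, with exact coefficients for the growing terms. In the deterministic case, Poisson sampling without discarding always loses at least order $\sqrt J$.

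## I. Introduction

Monitoring applications need recent data. Age of information (AoI) [2] and peak age of information (PAoI) [3] measure how recent the data at a destination is. When raw samples are compressed or analyzed before transmission, both depend on two resources in series.

Xu, Yang, Wang and Quek [1] modeled such a system as a priority processing queue followed by a first-come-first-served (FCFS) transmission queue. They sought to minimize the largest average PAoI among the sensors. They assumed Poisson sampling, approximated the waiting time at the transmitter, and tuned the sampling rates by a local search. This leaves the underlying question open: what is the best freshness the system can deliver, and how should it be run?

A first-order answer is the time that the slower resource needs to serve every sensor once. The difficulty lies in the remainder. A backlog keeps the link busy but ages the packets. Moreover, some sensors fill the buffer and others drain it, so the choice of the next sensor also controls the backlog.

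We determine this remainder up to a constant. We assume a non-preemptive processor, a lossless FCFS transmitter, i.i.d. block fading, and the boundedness and regularity conditions (A1)–(A3) below. The contributions are as follows.

- We give a deterministic quantity $\Phi$ that differs by at most a constant from the optimum over all stationary ergodic causal policies (Theorem 1). The constant is independent of the number of sensors and of how closely the two resources are balanced. A backlog-threshold policy is optimal up to a constant.
- For deterministic processing times and sizes, we show that it suffices to rank updates by the ratio of size to processing time (Theorem 2). For the sensors of [1], this makes $\Phi$ explicit up to a constant.
- We derive second-order laws with exact coefficients (Corollary 1). We also bound from below the loss caused by the Poisson sampling of [1], for all rates and priorities (Proposition 1).

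Section II reviews earlier work and Section III gives the model. Section IV analyzes the PAoI of an arbitrary policy. Section V treats the optimization problem, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Huang and Modiano [4] optimized PAoI over Poisson rates in a multiclass queue, and Xu and Gautam [5] analyzed PAoI under priorities. Both consider a single server. Besides [1], tandems of computation and transmission were analyzed for particular queue-management rules in [6], [7].

The closest work on optimal control is that of Zhu and Gong [8]. They minimize a weighted sum of average PAoI when transmission precedes computation. Their main results assume the same service distributions for all sources and allow at most one waiting packet. They identify the structure of optimal policies and compute locally optimal parameters. We use the architecture and objective of [1], with heterogeneous sensors and an unrestricted buffer. To our knowledge, no constant-gap characterization was known for this problem.

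Several ideas come from scheduling and queueing theory. Serving first the jobs that feed the second machine goes back to Johnson [9]. Workload balancing in Brownian models of two stations is due to Harrison and Wein [10] and Wein [11]. Power-law and logarithmic tradeoffs between delay and cost appear in [12]–[14]. Huang and Gurvich [15] proved error bounds for Brownian approximations and controls of a single-server queue that hold across regimes.

The kernel in Lemma 1 is a version with drift of the zero-bias transform of Goldstein and Reinert [16]. Lemma 3 is a level-crossing identity in the sense of Brill and Posner [17]. What we add is a comparison whose error stays bounded when arbitrarily many classes each have their own freshness constraint.

## III. System Model

### A. Network Model

Time is slotted. There are $J$ sensors and an aggregator with one processor and one transmitter. When the processor is free at the start of a slot, it either idles for that slot or starts a *job*. A job processes one sample of one sensor without interruption, in one of finitely many *modes* available to that sensor.

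A mode is the joint law of an integer processing time $\tau$ and an output size $L$. The pair is drawn independently of the past and of the channel. We write $a=\mathbb E\tau$ and $\ell=\mathbb EL$. A mode is *deterministic* if $(\tau,L)=(a,\ell)$. In [1], each sensor has one deterministic mode. Several modes represent a choice of compression levels.

Processed packets enter an unbounded FCFS buffer, and none is discarded. The link can carry $S_t\ge0$ units of data in slot $t$, and packets may span slots. The $S_t$ are i.i.d. copies of $S$, with units chosen so that $\mathbb ES=1$. Let $\sigma^2=\operatorname{Var}S$, and let $S(n)$ denote a sum of $n$ copies.

An idle slot changes the backlog $x$ to $(x-S)^+$. A job changes it to
$$
(x-S(\tau))^++L=\max\{x+\xi,\,L\},\qquad \xi=L-S(\tau). \tag{1}
$$

We assume the following for some $D\ge1$.

- **(A1)** Every mode has $1\le\tau\le D$ and $1/D\le L\le D$.
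- **(A2)** Every mode has $\mathbb P(\xi\ge1/D)\ge1/D$ and $\mathbb P(\xi\le-1/D)\ge1/D$.
- **(A3)** For each $z>0$, $\mathbb E[e^{z(S-y)}\mid S>y]$ is bounded over all $y\ge0$ with $\mathbb P(S>y)>0$.

Under Rayleigh fading, $S$ is a multiple of $\ln(1+\mathrm{SNR}\cdot h)$ with $h$ exponential. Its support is $[0,\infty)$, so (A1) implies (A2) after enlarging $D$. Its tail is log-concave and its exponential moments are finite, which gives (A3). Every bounded $S$ also satisfies (A3).

Throughout, $c$ denotes a positive constant that depends only on $D$ and the law of $S$. It may change from line to line, and $c_z$ may also depend on $z$.

**Remark 1.** In [1], a packet sees a single Rayleigh gain however long its transmission lasts. Its mean transmission time is then infinite: the integrand in [1, Theorem 2] decays like $1/t$. We therefore let the gain change from slot to slot.

### B. Age of Information

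A policy may use the whole past and randomization, but it does not know $S_t$ at the start of slot $t$. A sample may be taken when its job starts, in which case we call it *fresh*, or at any earlier time. Each sensor's samples are processed in order of generation. A policy is *admissible* if the resulting system is stationary and ergodic; ergodicity is also assumed in [1].

The PAoI of a packet is its delivery time minus the generation time of the previous packet delivered from the same sensor. Let $A_j$ be its long-run average for sensor $j$. Table I lists the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $a,\ \ell$ | Mean processing time and mean size of a mode |
| $\theta,\ g,\ \psi$ | Exponent and dispersion of a mode, and the ratio $\ell/g$ |
| $\lambda_i$ | Rate of jobs with label $i$ |
| $Z$ | Randomly perturbed backlog at the start of a job |
| $P,\ B,\ \Gamma$ | Total processing time, size and dispersion of a plan |
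| $Q,\ \Pi$ | Slack and remaining size along a plan |

## IV. Average Peak Age of Information

### A. Exponent and Dispersion of a Mode

Let $s_\theta(y)=\int_0^y e^{-\theta t}dt$. The function $\theta\mapsto\mathbb Es_\theta(\xi)$ is strictly decreasing and, by (A2), changes sign. Its root $\theta$ is the *exponent* of the mode. Thus $\theta=0$ if $\ell=a$, and otherwise $\theta$ is the nonzero root of $\mathbb Ee^{-\theta\xi}=1$. Define
$$
g=\begin{cases}(\ell-a)/\theta,&\theta\ne0,\\ \mathbb E\xi^2/2,&\theta=0,\end{cases}
\qquad \psi=\ell/g .
$$
We call $g$ the *dispersion*.

**Lemma 1.** *There is a constant $\bar\theta\ge1$ such that every mode has $|\theta|\le\bar\theta$ and $1/c\le g,\psi\le c$. Each mode has a kernel $k\ge0$ of mass $g$, vanishing on $(D,\infty)$, with $\int_{|t|\ge y}k(t)\,dt\le c_ze^{-zy}$ for all $y,z\ge0$. For smooth $f$ with compactly supported $f'$,*
$$
\mathbb Ef(x+\xi)-f(x)=\int k(y)\,(f''+\theta f')(x+y)\,dy. \tag{2}
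$$

*Proof.* By (A2), $1=\mathbb Ee^{-\theta\xi}\ge e^{|\theta|/D}/D$, which bounds $\theta$. Variation of constants gives
$$
f(x+\xi)=f(x)+f'(x)s_\theta(\xi)+\int_0^\xi s_\theta(\xi-y)(f''+\theta f')(x+y)\,dy .
$$
Taking expectations proves (2) with
$$
k(y)=\mathbb E\big[\,|s_\theta(\xi-y)|\,;\ y\text{ lies between }0\text{ and }\xi\,\big].
$$
Its mass is $\mathbb E\int_0^\xi s_\theta(t)\,dt=g$, which is at least $1/c$ by (A2). The remaining bounds follow from (A1), $\xi\le D$, $|s_\theta(y)|\le|y|e^{\bar\theta|y|}$, and the finite exponential moments of $S$. ∎

We write $\bar g$ and $\bar\psi$ for the upper bounds on $g$ and $\psi$.

### B. Expression for the Average PAoI

Fix an admissible policy. Give each job, at its start, one of finitely many labels $i$ that determines its sensor and mode. We write $i\in j$ if label $i$ belongs to sensor $j$. Let $\lambda_i$ be the rate of jobs with label $i$, and let $\mathbb E_i$ average over those jobs.

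For a job that starts at backlog $x$, put $Z=x+Y$, where $Y$ is drawn independently with density $k_i/g_i$. The variable $Z$ is used only in the analysis.

**Lemma 2.** *We have*
$$
A_j\ge\frac{1+\sum_{i\in j}\lambda_i\mathbb E_iZ^+}{\sum_{i\in j}\lambda_i}-c.
$$
*If all samples are fresh, the reverse inequality holds with $+c$ in place of $-c$.*

*Proof.* With fresh samples, $A_j$ is the mean time between job starts of sensor $j$ plus the mean time from start to delivery. Earlier sampling only increases $A_j$.

By Wald's identity and Lorden's overshoot bound [18], clearing a backlog $x'$ takes between $x'$ and $x'+\mathbb ES^2$ slots on average. By (1), the mean time from start to delivery, given $x$, therefore lies in $[x,x+c]$. Also $\mathbb E[Z^+\mid x]$ is within $c$ of $x$. ∎

### C. An Exact Balance Equation

Split each job or idle slot into a *move* and a *push*. A job moves the backlog from $x$ to $x+\xi$, and then pushes it up to $L$ if it is below $L$. An idle slot moves it from $x$ to $x-S$, and then pushes it up to $0$ if it is negative.

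Let $\alpha(w)$ and $\beta(w)$ be the mean numbers per slot of pushes and of idle moves that cross level $w$. Both are integrable, and $\alpha$ vanishes above $D$. Put
$$
q_i(w)=\lambda_i\mathbb E_ik_i(w-x),\qquad q=\sum_iq_i,\qquad \rho=\sum_i\lambda_i\ell_i .
$$

By Lemma 2, sensor $j$ meets a target $A$, up to a constant, when $\sum_{i\in j}\lambda_i\mathbb E_i(A-Z^+)\ge1$. This suggests weighting jobs by $\omega(w)=(A-w^+)^+$. For $A>0$, define
$$
\begin{aligned}
u_i(w)&=\lambda_i\mathbb E_i[\omega(Z);Z\le w], & u_i&=u_i(\infty),\\
G(w)&=\textstyle\sum_ig_iu_i(w), & \hat\Pi(w)&=\textstyle\sum_i\ell_i\,(u_i-u_i(w)),\\
H&=\textstyle\sum_i\ell_i\lambda_i\mathbb E_i\min\{Z^+,A\}, & T&=A-H,\\
p(w)&=T-\textstyle\sum_ia_iu_i(w)-\hat\Pi(w), & M&=\textstyle\sum_i\ell_i\lambda_i\mathbb E_i[\omega(Z)Z^+].
\end{aligned}
\tag{3}
$$
Note that $G'=\omega q$ and $M=\int_0^\infty\hat\Pi\,dw\le AH$.

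**Lemma 3.** *We have $\int\alpha=1-\rho$ and $p(-\infty)=A(1-\rho)$. Almost everywhere, $G'=p-e$, where*
$$
e(w)=\Big[A(1-\rho)-\int_{-\infty}^w\omega\alpha\Big]+\int_{-\infty}^w q\,\mathbf 1_{(0,A)}+\int_{-\infty}^w\omega\beta \tag{4}
$$
*is a sum of three nonnegative terms. In particular,*
$$
0\le G'\le p,\qquad |p'|\le\bar\theta G'\le\bar\theta p. \tag{5}
$$

*Proof.* Take $f$ as in Lemma 1. It is bounded, so its increments over successive jobs and idle slots have long-run mean zero. By (2),
$$
\int qf''+\int\Big(\sum_i\theta_iq_i+\alpha-\beta\Big)f'=0 .
$$
Hence $q'=\sum_i\theta_iq_i+\alpha-\beta$ in the sense of distributions. Both $q$ and $q'$ are integrable, so $q$ has an absolutely continuous version that vanishes at $\pm\infty$.

Now $\int\theta_iq_i=\lambda_i(\ell_i-a_i)$ and $\int\beta=1-\sum_i\lambda_ia_i$. Therefore $\int\alpha=1-\rho$.

The identity $\omega(Z)+\min\{Z^+,A\}=A$ gives $p(-\infty)=A(1-\rho)$. Also $p'=\omega\sum_i\theta_iq_i$. Integrating
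$$
(\omega q)'=p'+\omega\alpha-\omega\beta-q\,\mathbf 1_{(0,A)}
$$
proves $G'=p-e$, and (5) follows. ∎

## V. Problem Formulation and Algorithm Design

The problem is to determine
$$
A^*=\inf_{\text{admissible policies}}\ \max_{1\le j\le J}A_j .
$$

### A. The Optimal Value

A *plan* is a finite ordered list of entries $i=1,\dots,N$. Each entry consists of a sensor, one of its modes, and a weight $\nu_i\ge0$. Repetitions are allowed, and the weights of each sensor sum to at least one. Put
$$
P=\sum_ia_i\nu_i,\qquad B=\sum_i\ell_i\nu_i,\qquad \Gamma=\sum_ig_i\nu_i .
$$

Lay the entries along $[0,\Gamma]$ in order, giving entry $i$ an interval of length $g_i\nu_i$. Let $\theta(\gamma)$ and $\psi(\gamma)$ be the resulting step functions. For a number $T$, define
$$
Q(\gamma)=T-B+\int_0^\gamma\theta,\qquad \Pi(\gamma)=\int_\gamma^\Gamma\psi,\qquad V=\int_0^\Gamma\frac{\Pi(\gamma)}{Q(\gamma)}\,d\gamma .
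$$
At the end of entry $i$,
$$
Q=T-\sum_{k\le i}a_k\nu_k-\sum_{k>i}\ell_k\nu_k . \tag{6}
$$
The pair (plan, $T$) is *feasible* if $Q>0$ on $[0,\Gamma]$. In that case $T>\max\{P,B\}\ge J$ and $\Gamma\le\bar gT$. Let
$$
\Phi=\inf_{\text{feasible pairs}}\Big\{T+\frac VT\Big\}.
$$
By (6), lowering a weight preserves feasibility and does not increase $V$. We may therefore require each sensor's weights to sum to exactly one.

**Theorem 1.** *Under (A1)–(A3),*
$$
|A^*-\Phi|\le c,
$$
*where $c$ depends only on $D$ and the law of $S$. With suitable parameters, Algorithm 1 below achieves $\max_jA_j\le\Phi+c$.*

*Proof.* The lower bound is proved in Appendix A and the upper bound in Appendix B. ∎

For deterministic modes, the order of the plan can be fixed in advance.

**Theorem 2.** *Assume (A1)–(A3) and that all modes are deterministic. Restricting to plans sorted by decreasing $\ell/a$ increases $\Phi$ by at most $c$. In particular, if each sensor has one mode and $\ell_1/a_1\ge\dots\ge\ell_J/a_J$, then $A^*$ is within $c$ of*
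$$
\inf_{T>\max\{\sum a_j,\,\sum\ell_j\}}\left\{T+\frac1T\sum_{j=1}^Jg_j\int_0^1\frac{s\ell_j+\sum_{k>j}\ell_k}{T-\sum_{k<j}a_k-(1-s)a_j-s\ell_j-\sum_{k>j}\ell_k}\,ds\right\}. \tag{7}
$$
*The expression in braces is convex in $T$.*

*Proof.* Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta S}$. By (A2), $S$ is not constant, so $\Lambda$ is strictly convex. A deterministic mode satisfies
$$
\frac\ell a=\frac{\Lambda(\theta)}\theta,\qquad \psi=\frac{\theta\Lambda(\theta)}{\Lambda(\theta)-\theta},
$$
with the limiting values $1$ and $2/\sigma^2$ at $\theta=0$. Thus $\ell/a$ increases with $\theta$, and $\psi$ is a Lipschitz function of $\theta$ on $[-\bar\theta,\bar\theta]$.

Take a feasible pair, and let $Q_s,\Pi_s$ belong to the sorted plan. Fix $\gamma$. The initial parts of length $\gamma$ in the two plans differ by two sets of equal length. Every exponent in the set gained by sorting is at least every exponent in the set lost. Matching the two sets gives
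$$
Q_s\ge Q,\qquad |\Pi_s-\Pi|\le c\,(Q_s-Q).
$$
Hence $\Pi_s/Q_s\le\Pi/Q+c$, and $V/T$ increases by at most $c\Gamma/T\le c$.

For a sorted plan $Q$ is concave, so feasibility means $T>\max\{P,B\}$. This gives (7). Convexity holds because $1/(T(T-y))$ is convex for $T>y\ge0$. ∎

### B. The Backlog-Threshold Policy

The policy takes the ordered entries of a plan, thresholds $0=t_0\le t_1\le\dots\le t_N$, and a small $\varepsilon>0$.

> **Algorithm 1. Backlog-threshold policy**
>
> Whenever the processor is free:
> 1. With probability $\varepsilon$, *flush*: idle until the end of the first slot that leaves the buffer empty, and skip the remaining steps.
> 2. Observe the backlog $x$. Draw $U$ uniformly from $[0,1]$ and put $v=x+U$.
> 3. If $t_{i-1}\le v<t_i$, process a fresh sample using the sensor and mode of entry $i$.
> 4. If $v\ge t_N$, idle for one slot.

The two randomizations make the stationary law unique and continuous in the thresholds. We obtain the thresholds from a fixed-point theorem and make no claim about the cost of computing them.

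### C. Scaling Laws and Discussions

Let $\theta_{\max}$ be the largest exponent among the available modes.

**Corollary 1.** *Assume (A1)–(A3) and fix $\kappa>0$. In (a)–(d), each sensor has one mode, $P=\sum_ja_j$ and $B=\sum_j\ell_j$, and $O(1)$ may also depend on $\kappa$.*

*(a) If $P\ge B+\kappa J$, then $A^*=P+O(1)$.*

*(b) If $B\ge P$, $\theta_{\max}\ge\kappa$, and at least $\kappa J$ sensors have exponent $\theta_{\max}$, then*
$$
A^*=B+\frac{\ln J}{\theta_{\max}}+O(1).
$$

*(c) If all sensors have the same mode and $a=\ell$, then $A^*=B+\sqrt{J\operatorname{Var}\xi}+O(1)$.*

*(d) Let the modes be deterministic. Suppose $K\ge1$ sensors share a mode with $\ell-a=d\ge\kappa$, another $K$ share a mode with $\ell-a=-d$, and the rest have $\ell=a$. Then, uniformly in $K$,*
$$
A^*=B+\inf_{I>0}\Big\{I+\frac{\ln(1+Kd/I)}{\theta_{\max}}+\frac{\sigma^2B}{4(I+Kd)}\Big\}+O(1).
$$

*(e) Let all sensors have the same set of deterministic modes, lying on a line $\ell+sa=\ell_0$ with $s>0$. If some mode has $\ell>a$ and another has $\ell<a$, then*
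$$
A^*=\frac{J\ell_0}{1+s}+\frac{\ln J}{\theta_{\max}}+O(1),
$$
*where $O(1)$ may depend on the set of modes.*

*Proof.* See Appendix C. ∎

Part (d) shows that a vanishing fraction of unbalanced sensors breaks the square-root law. If $K$ has order $J^{b}$ with $1/2<b<1$, then $A^*-B\sim\sigma^2B/(4Kd)$, which has order $J^{1-b}$.

Part (e) is the linear processing model of [1] with an adjustable output size. Compare it with (c). Fixing the compression level that balances the two resources costs order $\sqrt J$, whereas adapting the level to the backlog costs order $\ln J$.

We next evaluate the sampling rule of [1] on our channel.

**Proposition 1.** *Assume (A1)–(A3), with one deterministic mode per sensor. Suppose the sensors generate independent Poisson numbers of samples at the start of each slot, at fixed rates, and every sample is delivered. For all rates and every admissible processing order,*
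$$
\max_jA_j\ge\max\Big\{P+\sqrt{2\textstyle\sum_ja_j^2},\ \ B+\sqrt{2\textstyle\sum_j\ell_j^2+2\sigma^2B}\Big\}-c .
$$

*Proof.* See Appendix D. ∎

For deterministic modes in cases (a)–(c), no choice of Poisson rates and priorities therefore comes within $o(\sqrt J)$ of the optimum.

## VI. Conclusions

Under (A1)–(A3), we determined the min-max average PAoI of a shared non-preemptive processor and lossless FCFS fading link, over stationary ergodic causal policies. The error is a constant independent of the number of sensors. Choosing the sensor and the mode from the backlog is enough to reach this accuracy.

We did not optimize or evaluate the constant, so the result is most informative for large systems. The lower bound does not cover transmitters that reorder or discard packets. Those systems, time-correlated fading, and the time-average AoI remain to be studied.

## Appendix A. Proof of the Lower Bound in Theorem 1

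Let $C_*$ be the infimum of $\max\{P,B\}$ over plans, so that $J\le C_*\le DJ$. Take a plan whose weights sum to one for each sensor. Sort it by decreasing $\theta$ and put $T=\max\{P,B\}+\sqrt J$. Concavity gives $Q\ge\sqrt J$, so $V/T\le\Gamma/\sqrt J$. Hence
$$
\Phi\le C_*+c\sqrt J\le cJ. \tag{8}
$$

Now consider an admissible policy with $A_0=\max_jA_j$. We may assume $A_0\le\Phi$. Use the quantities (3) with $A=A_0+c$, where $c$ is the constant of Lemma 2. Then $\sum_{i\in j}u_i\ge1$ for every $j$, so the $u_i$ are the weights of a plan. Put $B=\sum_i\ell_iu_i$.

Since $p(\pm\infty)\ge0$, we have $T\ge\max\{\sum_ia_iu_i,B\}\ge C_*$. By (8),
$$
H=A-T\le c\sqrt J. \tag{9}
$$

**Step 1: a plan from the policy.** Cut the real line into finitely many intervals, on each of which $G$ increases by at most $\eta$. For each interval in turn, list one entry per label, with weight equal to the increment of $u_i(\cdot)$ on that interval. Pair this plan with $T+1$.

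At each cut point $w$, we have $Q(G(w))=p(w)+1\ge1$ and $\Pi(G(w))=\hat\Pi(w)$. All these functions vary by at most $c\eta$ between consecutive cut points. So the pair is feasible for small $\eta$, and as $\eta\to0$ its value $V$ tends to
$$
V_0=\int_{-\infty}^\infty\frac{\hat\Pi\,G'}{p+1}\,dw\ \le\ M+B\int_{-\infty}^0\frac{G'}{p+1}\,dw. \tag{10}
$$
The inequality uses $G'\le p$.

**Step 2: negative levels.** Apply (A3) at the first slot in which the partial sum exceeds $y$. This gives
$$
\mathbb E[e^{z(S(n)-y)};S(n)>y]\le c_z\,\mathbb P(S(n)>y)\qquad(n\le D,\ y\ge0).
$$
Put $z=\bar\theta+1$, so that $\int_0^r|s_\theta(-t)|\,dt\le e^{zr}$ for $r\ge0$. For $x,y\ge0$, the formula for $k$ and conditioning on $(\tau,L)$ give
$$
\int_{-\infty}^{-x-y}k\ \le\ \mathbb E\big[e^{z(S(\tau)-L-x-y)};S(\tau)>x+L\big]\ \le\ ce^{-y}\,\mathbb P(S(\tau)>x+L).
$$
On the last event, the job makes a push of length at least $1/D$. Therefore
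$$
G(-y)\le ce^{-y}A\int\alpha=ce^{-y}p(-\infty).
$$
By (5), $p(w)\ge p(-\infty)-\bar\theta G(w)$. So there is a constant $y_0$ with $p\ge p(-\infty)/2$ on $(-\infty,-y_0]$. This range contributes at most $c$ to the last integral in (10). The range $[-y_0,0]$ contributes at most $y_0$.

**Step 3: conclusion.** We have shown that $V_0\le AH+cB$. Using $A=T+H$, $B\le T$, $T\ge J$ and (9),
$$
\Phi\le T+1+\frac{AH+cB}{T}\le A+\frac{H^2}T+c\le A_0+c .\qquad∎
$$

## Appendix B. Proof of the Upper Bound in Theorem 1

Put $c_0=D+\bar g+1$. A larger constant $c_1$ is fixed at the end of Step 3. The constants in that step do not depend on $c_1$.

### Step 1: A regular plan

There is a feasible pair (plan, $T_0$), with entries of equal length $\eta\le1$, that has the following properties.

- **(R1)** $Q\ge c_1$ and $T_0+V/T_0\le\Phi+c_1+2$.
- **(R2)** $\int_0^\Gamma\Pi/Q^2\,d\gamma\le T_0$.
- **(R3)** If $i<k$ and $\theta_k>\theta_i$, then $(\theta_k-\theta_i)\Pi(\gamma)\le\bar\psi Q(\gamma)$ for some $\gamma$ between the start of entry $i$ and the end of entry $k$.

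To construct it, start with a pair within $1$ of $\Phi$. Round each length $g_i\nu_i$ up to a multiple of $\eta$. For small $\eta$, this keeps feasibility and costs at most $1$. Split the entries into pieces of length $\eta$, and raise $T$ by $c_1$.

Now minimize $T+V/T$ over $T$ and over the finitely many orders of the pieces, subject to $Q\ge c_1$. The minimum is attained, and (R1) holds. Raising $T$ preserves the constraint, so the derivative in $T$ is nonnegative. This gives (R2).

Swapping entries $i<k$ adds $\chi(\gamma)(\theta_k-\theta_i)$ to $Q$ and $\chi(\gamma)(\psi_i-\psi_k)$ to $\Pi$. Here $\chi$ is positive inside the range named in (R3) and zero outside it. If (R3) failed, the swap would preserve the constraint and strictly lower $\Pi/Q$ inside that range, a contradiction.

### Step 2: Thresholds

Put $T=T_0+c_0$. Let the widths $\delta_i=t_i-t_{i-1}$ range over the simplex
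$$
\Sigma=\Big\{\delta\ge0:\ \sum_i\delta_i\le T/2-D\Big\}.
$$
It has nonempty interior for large $c_1$, since $T_0\ge c_1$. Run Algorithm 1 and label each job by its entry.

The backlog at decision times is a Markov chain on $[0,T/2]$. From every state it jumps to $0$ with probability at least $\varepsilon$. Because of $U$, its kernel is continuous in $\delta$ in total variation, uniformly in the state. Hence its stationary law is unique and continuous in $\delta$ in total variation, and the stationary policy is admissible.

In stationarity, $x$ and $Z$ are at most
$$
w_*:=t_N+D\le T/2.
$$
Define $H=\sum_i\ell_i\lambda_i\mathbb E_iZ^+\le T/2$ and $A=T+H$. These agree with (3), and $A/2\le\omega\le A$ on $(-\infty,w_*]$. The vector $u=(u_i)$ is continuous in $\delta$.

By Brouwer's theorem, the map $\delta\mapsto\operatorname{proj}_\Sigma(\delta+\nu-u(\delta))$ has a fixed point. We use this $\delta$ from now on. It satisfies
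$$
\langle\nu-u,\delta'-\delta\rangle\le0\qquad\text{for all }\delta'\in\Sigma.
$$
If $\delta_i>0$, lowering $\delta_i$ shows that $u_i\le\nu_i$. If $\delta_i=0$, then $u_i=0$. If $w_*<T/2$, every $\delta_i$ can also be raised. Thus
$$
u\le\nu,\qquad\text{and}\qquad u=\nu\ \text{ if }\ w_*<T/2. \tag{11}
$$

### Step 3: Local estimates

Define $B,\Gamma,Q,\Pi$ from the weights $u_i$, in the same order, and from $T_0$. By (6) and (11), still $Q\ge c_1$ and $\Gamma\le\bar gT_0$. Put
$$
\bar Q=Q\circ G,\qquad \bar\Pi=\Pi\circ G,\qquad W(\gamma)=\int_0^\gamma\frac{d\gamma'}{Q(\gamma')} .
$$
By (5),
$$
p(w')\le e^{\bar\theta|w'-w|}p(w). \tag{12}
$$

*Comparison of $\bar Q$ and $p$.* Let $m$ be the measure on triples $(i,v,Z)$ defined by
$$
\int\varphi\,dm=\sum_ig_i\lambda_i\mathbb E_i[\omega(Z)\varphi(i,v,Z)].
$$
It has mass $\Gamma$, and $m(Z\le w)=G(w)$. Put $F(w)=m(v\le w)$. Both $F$ and $G$ are continuous.

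Let $m^\circ$ be the same measure with $A$ in place of $\omega(Z)$, so that $m\le m^\circ\le2m$. Under $m^\circ$, given $(i,v)$, the event $|Z-v|\ge y$ has probability at most $c_ze^{-zy}$. Using $G'\le p$ and (12), we obtain for $n\ge1$
$$
m^\circ(|v-w|\le n)\le2m^\circ(|Z-w|\le n+c)\le ce^{\bar\theta n}p(w). \tag{13}
$$

Let $E_w$ be the event that exactly one of $v\le w$ and $Z\le w$ holds. On $E_w$ we have $|Z-v|\ge|v-w|$. Hence, for every $z>0$,
$$
m\big(E_w\cap\{n-1\le|v-w|<n\}\big)\le c_ze^{-zn}p(w). \tag{14}
$$
In particular, $|F(w)-G(w)|\le m(E_w)\le cp(w)$.

Let $\vartheta(v)=\theta_i$ on $[t_{i-1},t_i)$. Extend it by $\theta_1$ to the left and by $\theta_N$ to the right. Let $o_y(w)$ be the oscillation of $\vartheta$ on $[w-y,w+y]$. Choose $v_w$ with $F(v_w)=G(w)$. Then
$$
\Delta(w):=\bar Q(w)+c_0-p(w)=\int\vartheta(v)\big(\mathbf 1_{\{v\le v_w\}}-\mathbf 1_{\{Z\le w\}}\big)\,dm .
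$$
The two events have equal mass, so we may replace $\vartheta(v)$ by $\vartheta(v)-\vartheta(w)$.

The two indicators differ only on $E_w$ and on the set where $v$ lies between $w$ and $v_w$. The latter set has mass $|F(w)-G(w)|$, which is at most the mass of $E_w$ on the same side of $w$. It also consists of the mass nearest to $w$ on that side. Since $o_y$ is nondecreasing in $y$, the integral of $o_{|v-w|}(w)$ over this set is at most its integral over $E_w$. By (14),
$$
|\Delta(w)|\le2\int_{E_w}o_{|v-w|}(w)\,dm\le c_z\,p(w)\sum_{n\ge1}e^{-zn}o_n(w). \tag{15}
$$

The same decomposition, with $\psi_i$ in place of $\theta_i$, gives $|\hat\Pi-\bar\Pi|\le2\bar\psi\,m(E_w)$. Therefore
$$
\int|\hat\Pi-\bar\Pi|\,dw\le2\bar\psi\int|Z-v|\,dm\le c\Gamma. \tag{16}
$$
Since $o_n\le2\bar\theta$, (15) gives $c_1\le\bar Q\le cp$. For large $c_1$, it follows that $p\ge2c_0$ everywhere.

*Idle slots.* Let $\lambda_0\le1$ be the rate of idle slots from line 4 of Algorithm 1. Let $R(w)$ be their contribution to $\int_{-\infty}^w\omega\beta$.

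For $w\ge D$, the first term of (4) is at most $D$, and the second is at most $\bar g$. A flush lasts at most $T/2+c$ slots on average, and $A\le3T/2$. So we may fix $\varepsilon$, depending on $T$ but not on $\delta$, such that flushes contribute at most $1$ to the third term. Thus
$$
G'\ge p-c_0-R\ge p/2-R\qquad\text{on }[D,w_*]. \tag{17}
$$

An idle slot from line 4 starts at a backlog of at least $t_N-1$. Hence
$$
R(w)\le A\lambda_0\,\mathbb E(S+w-t_N+1)^+\le cA\lambda_0e^{-(\bar\theta+1)(w_*-w)} .
$$
Lemma 3 also gives $p(w_*)\ge R(w_*)\ge A\lambda_0/2$. Combining these bounds with (12),
$$
\int_D^{w_*}\frac Rp\,dw\le c,\qquad \int_D^{w_*}R\,dw\le cA. \tag{18}
$$

*The size constraint in $\Sigma$ is inactive.* By (17) and $\bar Q\le cp$,
$$
(W\circ G)'=\frac{G'}{\bar Q}\ge\frac1c\Big(\frac12-\frac Rp\Big)\qquad\text{on }[D,w_*].
$$
Integrating and using (18),
$$
w^+\le c\,W(G(w))+c\qquad(w\le w_*). \tag{19}
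$$
In particular, $w_*\le c\Gamma/c_1+c\le cT_0/c_1$. Fix $c_1$ large enough that this is below $T_0/2$. By (11), $u=\nu$.

Consequently $Q,\Pi,V$ are those of the regular plan. From now on, $c$ may depend on $c_1$. By (R1) and (8), each of $\Gamma,B,T_0,A$ is at most $cJ$.

### Step 4: The accumulated error

We show that
$$
M\le V+cJ. \tag{20}
$$

Let $w-n\le v<v'\le w+n$, and suppose $\vartheta(v')>\vartheta(v)$. Apply (R3) to the two corresponding entries. The resulting point $\gamma$ lies within $\eta\le1\le p(w)$ of $[F(v),F(v')]$. By (13) and (14),
$$
|\gamma-G(w)|\le ce^{\bar\theta n}p(w).
$$
The functions $Q$ and $\Pi$ are $c$-Lipschitz, and $\bar Q\le cp$. So (R3) implies
$$
\big(\vartheta(v')-\vartheta(v)\big)\,\bar\Pi(w)\le ce^{\bar\theta n}p(w).
$$
The oscillation of a function on an interval is at most its net decrease plus twice its largest increase. Hence
$$
\bar\Pi(w)\,o_n(w)\le\bar\Pi(w)\big[\vartheta(w-n)-\vartheta(w+n)\big]+ce^{\bar\theta n}p(w). \tag{21}
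$$

We integrate (21) over $[D,w_*]$. The bracket has integral at most $4n\bar\theta$ in absolute value over every interval. The function $\bar\Pi$ is nonincreasing, with values in $[0,B]$. By the second mean value theorem, the first term contributes at most $4n\bar\theta B$. For the second term, (17) and (18) give
$$
\int_D^{w_*}p\,dw\le2\Gamma+cA\le cJ.
$$
Using (15) with $z=\bar\theta+1$ and summing over $n$, we get
$$
\int_D^{w_*}\bar\Pi\,\frac{|\Delta|}p\,dw\le cJ. \tag{22}
$$

On $[D,w_*]$ we have $G'\ge(p-c_0-R)^+$, $\bar Q\le p-c_0+|\Delta|$ and $p-c_0\ge p/2$. Therefore
$$
\frac{G'}{\bar Q}\ge1-\frac{2(R+|\Delta|)}p .
$$
Multiply by $\bar\Pi$ and integrate. Since $\int_{-\infty}^\infty\bar\Pi\,G'/\bar Q\,dw=V$, the bounds (18) and (22) give
$$
\int_D^{w_*}\bar\Pi\,dw\le V+cJ.
$$
The range $[0,D]$ adds at most $DB$. As $M=\int_0^{w_*}\hat\Pi\,dw$, (16) now yields (20).

### Step 5: The PAoI

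Integration by parts gives $\int_0^\Gamma W^2=2\int_0^\Gamma(\Gamma-\gamma)WW'$. By the Cauchy–Schwarz inequality, $\Pi\ge(\Gamma-\gamma)/c$ and (R2),
$$
\int_0^\Gamma W^2\,d\gamma\le4\int_0^\Gamma\frac{(\Gamma-\gamma)^2}{Q^2}\,d\gamma\le c\Gamma T_0 .
$$
The image of $m$ under $G(Z)$ is Lebesgue measure on $[0,\Gamma]$. So (19) gives $\int(Z^+)^2dm\le c\Gamma T_0$. Consequently,
$$
AH-M=\sum_i\ell_i\lambda_i\mathbb E_i(Z^+)^2\le\frac{2\bar\psi}A\int(Z^+)^2\,dm\le cJ .
$$
Together with (20) and $A\ge T_0\ge J$, this gives $H\le V/T_0+c$.

Finally, $u=\nu$ implies $\sum_{i\in j}\lambda_i\mathbb E_i(A-Z^+)\ge1$ for every sensor. By Lemma 2 and (R1),
$$
\max_jA_j\le A+c=T_0+c_0+H+c\le\Phi+c.\qquad∎
$$

## Appendix C. Proof of Corollary 1

By Theorem 1, it suffices to estimate $\Phi$. Normalize each sensor's weights to sum to one, so that $B$ and $\Gamma$ have order $J$. Put $I=T-B$.

For a feasible plan sorted by decreasing $\theta$, concavity gives $Q\ge I(1-\gamma/\Gamma)$. Since $\Pi\le\bar\psi(\Gamma-\gamma)$,
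$$
V\le\frac{cJ^2}I,\qquad 0\le\frac VB-\frac VT=\frac{VI}{BT}\le c. \tag{23}
$$

(a) Every feasible pair has $T>P$. The sorted plan with $T=P+1$ has $V/T=O(1)$ by (23).

(b) Every plan satisfies $Q\le I+\theta_{\max}\gamma$ and $\Pi\ge B-\bar\psi\gamma$. Hence
$$
V\ge\frac B{\theta_{\max}}\ln\Big(1+\frac{\theta_{\max}\Gamma}I\Big)-O(J).
$$
Since $B/T=1-I/T$ and $I\ln(1+\theta_{\max}\Gamma/I)=O(J)$, we get
$$
\frac VT\ge\frac{\ln J-\ln I}{\theta_{\max}}-O(1). \tag{24}
$$
The function $I-(\ln I)/\theta_{\max}$ is bounded below, which proves the lower bound.

For the upper bound, take the sorted plan with $I=1$. The entries of exponent $\theta_{\max}$ fill an initial interval whose length has order $J$. They contribute at most $(B/\theta_{\max})\ln(1+\theta_{\max}\Gamma)$ to $V$. Beyond that interval, concavity makes $Q$ at least a constant multiple of $\Gamma-\gamma$, so the rest contributes $O(J)$.

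(c) Here $Q\equiv I$, $\Gamma=J\operatorname{Var}\xi/2$ and $V/B=\Gamma/(2I)$. By (23), $\Phi=B+\sqrt{2\Gamma}+O(1)$.

(d) By Theorem 2, we may use the sorted plan. The first group contributes $(B/\theta_{\max})\ln(1+Kd/I)+O(J)$ to $V$.

On the balanced group, $Q=I+Kd$ and $\psi=2/\sigma^2$, and the total size is $B-O(K)$. Its contribution is
$$
\frac{\sigma^2B^2/4+O(KJ)}{I+Kd}=\frac{\sigma^2B^2}{4(I+Kd)}+O(J).
$$
On the last group, $\Pi/Q=O(1)$. Now apply (23).

(e) Every normalized plan has $B+sP=J\ell_0$. Since $T>P$,
$$
T\ge\frac{J\ell_0+I}{1+s}.
$$
Together with (24), this gives the lower bound. For the upper bound, let each sensor mix the mode of exponent $\theta_{\max}$ with a mode having $\ell<a$, in the proportion that makes $P=B$. Then argue as in (b). ∎

## Appendix D. Proof of Proposition 1

Assume $A=\max_jA_j<\infty$. Let $\lambda_j$ be the rate of sensor $j$, and let $\bar N_j$ be the mean number of its samples in the system. Little's law gives $\lambda_jA_j=1+\bar N_j$. Therefore
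$$
A\rho\ge B+\sum_j\ell_j\bar N_j .
$$

Let $N_t$ be the total output size of the samples generated in slot $t$. The total output size of all samples in the system is at least the stationary solution of
$$
X_{t+1}=(X_t+N_t-S_t)^+,
$$
which describes the same link with instantaneous processing. In particular $\rho<1$, and $\sum_j\ell_j\bar N_j\ge\mathbb EX$.

Following Kingman [19], put $O=(S-N-X)^+$ and square the recursion. This gives
$$
\mathbb EO=1-\rho,\qquad 2(1-\rho)\,\mathbb EX=\mathbb E(N-S)^2-\mathbb EO^2 .
$$
For $y\ge0$, (A3) gives
$$
\mathbb E\big[((S-y)^+)^2\big]=2\int_y^\infty\mathbb E(S-t)^+dt\le c\int_y^\infty\mathbb P(S>t)\,dt=c\,\mathbb E(S-y)^+ .
$$
Hence $\mathbb EO^2\le c(1-\rho)$. Also $\mathbb E(N-S)^2\ge\zeta:=\sigma^2+\sum_j\lambda_j\ell_j^2$. It follows that
$$
A-B\ge A(1-\rho)+\frac\zeta{2(1-\rho)}-c\ge\sqrt{2A\zeta}-c .
$$
Since $A\ge B$ and $A\lambda_j\ge1$, we have $A\zeta\ge\sigma^2B+\sum_j\ell_j^2$. This proves the second bound.

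For the first bound, repeat the argument for the processor, with $a_j$ in place of $\ell_j$ and $S\equiv1$. ∎

## References

[1] C. Xu, H. H. Yang, X. Wang, and T. Q. S. Quek, "Optimizing information freshness in computing enabled IoT networks," arXiv:1910.05578, 2019.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] L. Huang and E. Modiano, "Optimizing age-of-information in a multi-class queueing system," in *Proc. IEEE ISIT*, 2015.

[5] J. Xu and N. Gautam, "Peak age of information in priority queueing systems," arXiv:1906.12278, 2019.

[6] P. Zou, O. Ozel, and S. Subramaniam, "Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing," arXiv:1912.02692, 2019.

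[7] M. Moltafet, M. Leinonen, and M. Codreanu, "Moment generating function of the AoI in multi-source systems with computation-intensive status updates," arXiv:2102.01126, 2021.

[8] J. Zhu and J. Gong, "Multi-source peak age of information optimization in mobile edge computing systems," arXiv:2508.14328, 2025.

[9] S. M. Johnson, "Optimal two- and three-stage production schedules with setup times included," *Naval Res. Logist. Quart.*, vol. 1, 1954.

[10] J. M. Harrison and L. M. Wein, "Scheduling networks of queues: Heavy traffic analysis of a two-station closed network," *Oper. Res.*, vol. 38, 1990.

[11] L. M. Wein, "Scheduling networks of queues: Heavy traffic analysis of a two-station network with controllable inputs," *Oper. Res.*, vol. 38, 1990.

[12] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

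[13] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[14] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[15] J. Huang and I. Gurvich, "Beyond heavy-traffic regimes: Universal bounds and controls for the single-server queue," *Oper. Res.*, vol. 66, 2018.

[16] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Ann. Appl. Probab.*, vol. 7, 1997.

[17] P. H. Brill and M. J. M. Posner, "Level crossings in point processes applied to queues: Single-server case," *Oper. Res.*, vol. 25, 1977.

[18] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[19] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
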